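\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newenvironment{pf}[1][Proof]
  {\par\smallskip\noindent\textbf{#1.}\ }{\hfill$\square$\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\comp}{\{\cN_\sigma\}_\sigma}

\begin{document}

\title{Concatenated Codes Against a Quantum Jammer:\\
An Elementary Proof of the Random Coding Theorem and the Dichotomy}
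\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche, Deppe, N\"otzel and Winter showed that the classical and quantum random
coding capacities of a finite dimensional, fully quantum arbitrarily varying
channel equal those of its compound channel, that logarithmically many shared
random bits attain them, and that the deterministic capacities obey a dichotomy.
We prove all three statements with one concatenated code, analysed by a variance
computation and Markov's inequality. The proof needs no de Finetti reduction, no
matrix tail bound, and no compound codes with exponentially small error. The
sender's and receiver's systems must be finite dimensional, but the jammer's need
not be, and any number of shared bits tending to infinity is enough. We obtain
no error exponent.
\end{abstract}

\section{Quantum jammers, codes and capacities}
A \emph{fully quantum arbitrarily varying channel (QAVC)} is a completely
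positive, trace preserving (cptp) map $\cN$ from $A\ox J$ to $B$. The sender
Alice supplies $A$, the jammer Jamie supplies $J$, and the receiver Bob gets $B$.
On $\ell$ uses the map is $\cN^{\ox\ell}$, and Jamie may insert any state $\zeta$
on $J^\ell$, however entangled. Throughout, $A$ and $B$ have finite dimension,
while $J$ is any Hilbert space; states are density operators. The model was
studied with a helpful third party in \cite{KMWY} and with an adversary in
\cite{BDNW}. It contains the channels with a classical jammer of \cite{AB,ABBN}.

We use the definitions of \cite{BDNW}. A \emph{classical code} of length $\ell$
and size $M$ consists of states $\rho_1,\dots,\rho_M$ on $A^\ell$ and a POVM
$(D_m)$ on $B^\ell$. Its error against $\zeta$ is
\[
  \err(\zeta)=\frac1M\sum_{m=1}^M
     \tr\bigl[\cN^{\ox\ell}(\rho_m\ox\zeta)(\one-D_m)\bigr].
\]
A \emph{quantum code} of size $M$ consists of cptp maps $\cE$ from $\CC^M$ to
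$A^\ell$ and $\cD$ from $B^\ell$ to $\CC^M$. With $\Phi_M$ the maximally entangled
state of $\CC^M$ and a reference system $R$, its error is
\[
  \err(\zeta)=\tr\bigl[\cD\circ\cN^{\ox\ell}(\cE(\Phi_M)\ox\zeta)\,
                       (\one-\Phi_M)\bigr].
\]
Here and below identity maps are suppressed. A classical code is also a pair of
cptp maps, namely $\cE(\rho)=\sum_m\bra m\rho\ket m\rho_m$ and
$\cD(\beta)=\sum_m(\tr\beta D_m)\proj m$. The rate of a code is
$\frac1\ell\log M$, with logarithms to base $2$.

These codes are called \emph{deterministic}, although the definitions allow Alice
private randomness. A \emph{random code} is a family of them, of common length
and size, indexed by a random \emph{key} $\lambda$ which Alice and Bob know and
Jamie does not. Its error is $\sup_\zeta\EE_\lambda\err_\lambda(\zeta)$. A key
that is uniform on $\kappa$ values counts as $\log\kappa$ shared bits.

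The suprema of the rates achievable with worst-case error tending to zero are
$C_{\rm det}(\cN)$ and $Q_{\rm det}(\cN)$ for deterministic classical and quantum
codes, and $C_{\rm rand}(\cN)$ and $Q_{\rm rand}(\cN)$ for random ones. Allowing
Jamie only the states $\sigma^{\ox\ell}$ gives the \emph{compound channel} formed
by the maps $\cN_\sigma=\cN(\,\cdot\ox\sigma)$, with capacities $C(\comp)$ and
$Q(\comp)$. We define these by deterministic codes; we shall see that a key makes
no difference to them.

The main theorem of Boche, Deppe, N\"otzel and Winter \cite{BDNW} states, for
$|J|<\infty$, that
\begin{enumerate}
\item the random coding capacities equal the compound capacities (the quantum
      case is from \cite[App.~A]{KMWY});
\item $O(\log\ell)$ shared bits suffice to attain them;
\item the deterministic capacities equal the random coding ones if
      $C_{\rm det}(\cN)>0$, and both vanish otherwise.
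\end{enumerate}
Their proof imports three substantial results. The de Finetti reduction
\cite{CKR} passes from tensor powers to all jammer states at the cost of a
polynomial factor. Compound codes with exponentially small error
\cite{BB,Mosonyi,BBN} absorb that factor. A matrix tail bound \cite{AW} then
shortens the key. The same scheme has recently been adapted to bosonic channels
\cite{SN}. For classical messages, Cao, Yao and Berta \cite{CYB} reach the random
coding capacity by another route, which combines a minimax theorem, one-shot
coding bounds and a generalised asymptotic equipartition theorem.

The proof below uses none of these. Apart from basic facts about channels, the
trace norm and Pauli operators, it quotes only the Knill--Laflamme error
correction criterion.

\section{Random coding capacities:\protect\\ a compound code as inner code}
We fix one good compound code, use it many times on shuffled positions, and let
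an outer code repair the uses that fail. Only the \emph{expected} number of
failures has to be small. So the failures need not be independent, and a single
shuffle of fixed size can be reused along the whole block.

Concatenation is due to Forney \cite{Forney}, random permutations against a
jammer go back to Ahlswede \cite{Ahlswede86}, and Smith \cite{Smith} combines the
two against classical adversarial errors. The closest quantum precedent is the
work of Ye, Bergh and Datta \cite{YBD}, who put a Gilbert--Varshamov code around
a fixed inner code to communicate over almost-i.i.d.\ channels. Their channels
differ from one known tensor power by a sublinear number of defects, which
Jamie's need not.

\begin{proposition}
\label{prop:main}
Consider either classical or quantum codes. Let $0<r<r'$, and suppose that there
are codes of rate at least $r'$ and arbitrarily large length, deterministic or
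random, whose error against tensor powers $\sigma^{\ox k}$ tends to zero uniformly
in $\sigma$. Then for every $\eta>0$ there is an integer $\kappa$ such that, for
all sufficiently large $\ell$, the QAVC has a random code of length $\ell$, rate
at least $r$ and error at most $\eta$, whose key is uniform on $\kappa$ values.
\end{proposition}

\medskip
We need three lemmas. The first says that a few random positions out of many look
like a compound channel. It is a weak de Finetti statement, and borrows the
informationally complete measurement of \cite{CFS} and the sampling comparison of
\cite{DF}. Comparing outcomes with their conditional probabilities is a device
familiar from quantum key distribution \cite{BTBLR}.

\begin{lemma}
\label{lem:sample}
Let $\epsilon>0$, and let a code of length $k$ have
$\err(\sigma^{\ox k})\le\epsilon$ for all states $\sigma$ on $J$. Then for all
sufficiently large $N$ and all states $\zeta$ on $J^N$,
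\[
  \EE_I\,\err(\zeta^I)\le2\epsilon ,
\]
where $I$ is a uniformly random $k$-tuple of distinct positions and $\zeta^I$ is
the marginal on these positions, in that order. The same holds for a random
code, with $\err$ averaged over its key.
\end{lemma}

\begin{pf}
Let $\Gamma(\sigma)=\cN(\Phi^{A'A}\ox\sigma)$ be the Choi state of $\cN_\sigma$.
For a state $\xi$ on $J^k$, the error is linear in the channel
$\cN^{\ox k}(\,\cdot\ox\xi)$, hence in its Choi state $\Gamma^{\ox k}(\xi)$. Fix a
finite POVM $(T_y)_{y\in\cY}$ spanning the Hermitian operators on $A'B$, and pull
it back to the POVM $\Theta_y=\Gamma^*(T_y)$ on $J$. The products
$T_{y_1}\ox\cdots\ox T_{y_k}$ span the Hermitian operators on $(A'B)^k$, so there
is a real function $e$ on $\cY^k$ such that for all $\xi$,
\begin{equation}
  \label{eq:e}
  \err(\xi)=\sum_{y_1,\dots,y_k}e(y_1,\dots,y_k)
            \tr\xi(\Theta_{y_1}\ox\cdots\ox\Theta_{y_k}).
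\end{equation}
Let $c=\max|e|$.

Measure every system of $\zeta$ with $\Theta$. Call the outcomes $Y_1,\dots,Y_N$
and their empirical distribution $\hat p$. Let $\sigma_i$ be the state of system
$i$ conditional on $Y_1,\dots,Y_{i-1}$, and put
\[
  \bar\sigma=\frac1N\sum_i\sigma_i,\qquad \bar p(y)=\tr\bar\sigma\Theta_y .
\]
Then $\hat p(y)-\bar p(y)$ is the average of the $N$ variables
$1_{\{Y_i=y\}}-\tr\sigma_i\Theta_y$. Each lies in $[-1,1]$ and has mean zero given
the earlier outcomes. They are therefore uncorrelated, and
$\EE|\hat p(y)-\bar p(y)|\le N^{-1/2}$. Hence
\[
  \EE\|\hat p^{\ox k}-\bar p^{\ox k}\|_1
     \le k\,\EE\|\hat p-\bar p\|_1\le k|\cY|/\sqrt N .
\]

By (\ref{eq:e}), $\EE_I\err(\zeta^I)=\EE\,e(Y_{I_1},\dots,Y_{I_k})$. Drawing the
positions independently changes the right hand side by at most $ck^2/N$, because
a repetition has probability at most $k^2/(2N)$. The sampled tuple then has law
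$\hat p^{\ox k}$, given the outcomes. Under $\bar p^{\ox k}$, the mean of $e$ is
$\err(\bar\sigma^{\ox k})\le\epsilon$, again by (\ref{eq:e}). Altogether,
\[
  \EE_I\err(\zeta^I)\le\epsilon+ck|\cY|/\sqrt N+ck^2/N ,
\]
and neither $c$ nor $\cY$ depends on $N$ or $\zeta$.
\end{pf}

The second lemma is Markov's inequality for the number of damaged registers. For
a pure state $\psi=\proj\psi$ on finite dimensional systems $RZ_1\cdots Z_n$, let
$\Pi_t$ be the projector onto
\[
  \operatorname{span}\{X\ket\psi : X\text{ acts on at most $t$ of the }Z_i\}.
\]
If $\psi$ is a basis word, this is the span of the Hamming ball of radius $t$
around it. Such neighbourhoods come from quantum concentration of measure
\cite{OW,DR}, and the telescoping in the proof is the one underlying the quantum
Wasserstein distance \cite{DMTL}.

\begin{lemma}
\label{lem:markov}
Let $\zeta$ be a state on $K_1\cdots K_n$, let $\Lambda_i$ be a cptp map from
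$Z_iK_i$ to $Z_i$, and let
\[
  \epsilon_i=1-\bra\psi\Lambda_i(\psi\ox\zeta^{K_i})\ket\psi
\]
be the infidelity caused by $\Lambda_i$ acting alone. Then
$\omega=(\Lambda_1\ox\cdots\ox\Lambda_n)(\psi\ox\zeta)$ satisfies, for every
integer $w\ge0$,
\[
  \tr\omega(\one-\Pi_w)\le\frac3{w+1}\sum_{i=1}^n\sqrt{\epsilon_i}.
\]
\end{lemma}

\begin{pf}
Put $H=\sum_{t=0}^w(\one-\Pi_t)$, so that $H\ket\psi=0$ and
$H\ge(w+1)(\one-\Pi_w)$. Let $\omega_i$ be the state obtained from $\psi\ox\zeta$
by applying $\Lambda_1,\dots,\Lambda_i$ and discarding $K_{i+1},\dots,K_n$. As
$\omega_0=\psi$ and $\omega_n=\omega$, it suffices to show
\begin{equation}
  \label{eq:step}
  \tr H(\omega_i-\omega_{i-1})\le\|\omega_i-\omega_{i-1}\|_1\le3\sqrt{\epsilon_i}.
\end{equation}

A unitary $U$ on $Z_i$ has $U\Pi_tU^\dagger\le\Pi_{t+1}$, and so
$UHU^\dagger\ge H-\one$. The same holds for $U^\dagger$, whence
$\|UHU^\dagger-H\|\le1$. Averaging over $U$ gives an operator $H_i$ that acts as
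the identity on $Z_i$ and has $\|H-H_i\|\le1$. The states $\omega_i$ and
$\omega_{i-1}$ agree after tracing out $Z_i$, so we may replace $H$ by $H-H_i$ in
(\ref{eq:step}). This proves the first inequality.

For the second, note that $\Lambda_1\ox\cdots\ox\Lambda_{i-1}$ sends
\[
  \alpha=\Lambda_i(\psi\ox\zeta^{K_1\cdots K_i})
  \quad\text{and}\quad
  \beta=\psi\ox\zeta^{K_1\cdots K_{i-1}}
\]
to $\omega_i$ and $\omega_{i-1}$, so it is enough to bound $\|\alpha-\beta\|_1$.
The projector $P=\psi\ox\one$ has $\tr P\alpha=1-\epsilon_i$. By Cauchy--Schwarz,
both terms of $\alpha-P\alpha P=(\one-P)\alpha+P\alpha(\one-P)$ have trace norm at
most $\sqrt{\epsilon_i}$; this is the usual gentle measurement estimate. Moreover
$P\alpha P=\psi\ox\bra\psi\alpha\ket\psi\le\beta$, because $\alpha$ and $\zeta$
have the same marginal on $K_1\cdots K_{i-1}$. Thus
$\|\beta-P\alpha P\|_1=\epsilon_i$, and
$\|\alpha-\beta\|_1\le2\sqrt{\epsilon_i}+\epsilon_i\le3\sqrt{\epsilon_i}$.
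\end{pf}

The third lemma is a crude form of the textbook Gilbert--Varshamov bound
(see \cite{CRSS} for the quantum case). We include the greedy argument for
completeness.

\begin{lemma}
\label{lem:gv}
For integers $q\ge2$ and $0\le4w\le n$, there are a classical code on $n$ letters
from a $q$-ary alphabet and a quantum code on $n$ registers $\CC^q$, each
correcting $w$ errors and of size $M$ with $\log M\ge(n-4w)\log q-2n$.
\end{lemma}

\begin{pf}
Classically, pick codewords one by one, each time deleting the at most
$2^nq^{2w}$ words within distance $2w$.

In the quantum case, embed $b=\lfloor\log q\rfloor$ qubits in each register. Given
a stabiliser group $G$ on these qubits, call a Pauli operator (modulo phase)
\emph{bad} if it acts on at most $2w$ registers, commutes with $G$ and is not in
$G$. For trivial $G$, fewer than $2^{n+4wb}$ operators are bad. A bad operator
anticommutes with exactly half of the Pauli operators that commute with $G$, so
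adjoining a suitable one of these to $G$ at least halves the number of bad ones.
After at most $n+4wb$ steps none is left. The code projector $P$ then has rank at
least $2^{(n-4w)b-n}$, and $PXP\propto P$ for every $X$ acting on at most $2w$
registers. By the Knill--Laflamme criterion \cite{KL}, this gives a cptp decoder
that perfectly corrects every linear combination of operators acting on at most
$w$ registers each.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:main}]
\emph{Constants.} Choose $\tau>0$ with $(1-6\tau)r'>r$, and let
$\epsilon=(\tau\eta)^2/18$. By assumption there is an \emph{inner code}
$(\cE,\cD)$ of some length $k$ and size $q$, with
$\log q\ge\max\{kr',1/\tau\}$ and $\err(\sigma^{\ox k})\le\epsilon$ for all
$\sigma$. Fix a multiple $N$ of $k$ for which Lemma~\ref{lem:sample} holds.

If the inner code is deterministic, put $\kappa_0=1$. If it is random, we may take
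its key to be uniform on a finite number $\kappa_0$ of values. Indeed, start from
error $\epsilon/2$. The function $e$ in (\ref{eq:e}) can be chosen linearly in the
error functional, so it is the mean over the key of bounded vectors in
$\mathbb R^{\cY^k}$, and finite averages of these vectors approximate it
arbitrarily well. In this case $N$ is chosen after the replacement, one inner key
serves all uses of the inner code, and $\err$ below is averaged over it.

\emph{The code.} Cut the $\ell$ channel uses into $\lfloor\ell/N\rfloor$ frames of
length $N$, leaving the remainder idle. The key $\lambda$ consists of the inner
key, a permutation $\pi$ of $N$ objects, and one of the $q^2$ Weyl (generalised
Pauli) operators $W$ on $\CC^q$, all uniform and independent. Thus
$\kappa=\kappa_0\,N!\,q^2$, whatever $\ell$ is. Reorder every frame by the same
$\pi$ and cut it into $k$-tuples. This produces $n=\frac Nk\lfloor\ell/N\rfloor$
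disjoint tuples $I_1,\dots,I_n$, each uniformly distributed in its frame.

Alice encodes her input into $q$-dimensional registers $Z_1,\dots,Z_n$ by the
\emph{outer code} of Lemma~\ref{lem:gv} with $w=\lfloor\tau n\rfloor$. To each
$Z_i$ she applies $W$ and then $\cE$, and sends the result in the positions $I_i$.
Bob applies $\cD$ and then $W^\dagger$ to each tuple, and runs the outer decoder.
For large $\ell$,
\[
  \log M\ge(1-6\tau)\,n\log q\ge(1-6\tau)(\ell-N)r'\ge\ell r .
\]

\emph{One register.} Fix Jamie's state $\zeta$. Let $\psi$ be any outer codeword
in the classical case, and the outer encoding of $\Phi_M$ in the quantum case. For
each key we are in the situation of Lemma~\ref{lem:markov}: $K_i$ consists of the
jammer systems in $I_i$, and $\Lambda_i$ is the composition of $W$, $\cE$,
$\cN^{\ox k}$, $\cD$ and $W^\dagger$. For a fixed inner key and fixed $\pi$, we
claim that
\begin{equation}
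  \label{eq:twirl}
  \EE_W\,\epsilon_i\le\err(\zeta^{I_i}).
\end{equation}
Classically this is an equality, since $W$ turns the $i$-th letter into a
uniformly random one. In the quantum case, let $\rho$ be the marginal of $\psi$ on
$Z_i$, and let $G_j$ be Kraus operators of
$\cD\circ\cN^{\ox k}(\cE(\cdot)\ox\zeta^{I_i})$. As $\EE_WW\rho W^\dagger=\one/q$,
convexity gives
\begin{align*}
  1-\EE_W\epsilon_i&=\EE_W\sum_j|\tr W\rho W^\dagger G_j|^2\\
     &\ge\sum_j|\tr G_j/q|^2=1-\err(\zeta^{I_i}).
\end{align*}
Now average (\ref{eq:twirl}) over the rest of the key, and apply
Lemma~\ref{lem:sample} to the marginal of $\zeta$ on the frame containing $I_i$.
This gives $\EE_\lambda\epsilon_i\le2\epsilon$ for every $i$.

\emph{All registers.} The success probability (or fidelity) of the outer decoder
on a state $\omega$ is $\tr\omega S$ for some operator $0\le S\le\one$. Every unit
vector in the range of $\Pi_w$ is decoded perfectly, hence is fixed by $S$, and so
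$S\ge\Pi_w$. By Lemma~\ref{lem:markov} and concavity of the square root, the error
averaged over the key is at most
\[
  \frac3{w+1}\sum_{i=1}^n\sqrt{\EE_\lambda\epsilon_i}
     \le\frac{3\sqrt{2\epsilon}}\tau=\eta .
\]
This holds for every $\zeta$ and, classically, for every message.
\end{pf}

\begin{corollary}
\label{cor:rand}
For a QAVC with finite dimensional $A$ and $B$,
\[
  C_{\rm rand}(\cN)=C(\comp),\qquad Q_{\rm rand}(\cN)=Q(\comp).
\]
For any positive function $g(\ell)\to\infty$, both capacities are attained with at
most $g(\ell)$ shared bits. In particular $\log\ell$ bits suffice.
\end{corollary}

\begin{pf}
For achievability, assume that the compound capacity is positive. Apply
Proposition~\ref{prop:main} with rates $r_j$ increasing to it and $\eta_j=1/j$,
obtaining key sizes $\kappa_j$. Choose $\ell_1<\ell_2<\cdots$ such that for
$\ell\ge\ell_j$ the $j$-th code exists and $\log\kappa_j\le g(\ell)$. Use that
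code for $\ell_j\le\ell<\ell_{j+1}$.

For the converse, a code for the QAVC works in particular against tensor powers.
What remains is the standard fact, taken for granted in \cite[eq.~(1)]{BDNW}, that
a key does not increase the compound capacities. For completeness we verify it at
the end of the next section.
\end{pf}

As in \cite[Cor.~3]{BDNW}, one may now insert the known values of the compound
capacities \cite{BB,Mosonyi,BBN}, valid for any family of channels between finite
dimensional systems:
\begin{align*}
  C_{\rm rand}(\cN)&=\lim_{\ell\to\infty}\frac1\ell
       \max_{\{p_x,\rho_x\}}\inf_\sigma I(X:B^\ell),\\
  Q_{\rm rand}(\cN)&=\lim_{\ell\to\infty}\frac1\ell
       \max_{\ket\phi^{RA^\ell}}\inf_\sigma I(R\rangle B^\ell).
\end{align*}
The Holevo information is that of $\{p_x,\cN_\sigma^{\ox\ell}(\rho_x)\}$, and the
coherent information is that of $\cN_\sigma^{\ox\ell}(\phi)$. None of our proofs
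uses these formulas.

\section{Capacity dichotomy:\protect\\ sending a key of fixed length}
The key in Proposition~\ref{prop:main} does not grow with $\ell$, so it needs no
shortening. Following Ahlswede \cite{Ahlswede78}, Alice draws it herself and sends
it ahead of the data.

\begin{corollary}
\label{cor:dich}
Let $\cN$ be a QAVC with finite dimensional $A$ and $B$. If $C_{\rm det}(\cN)>0$,
then
\[
  C_{\rm det}(\cN)=C_{\rm rand}(\cN),\qquad Q_{\rm det}(\cN)=Q_{\rm rand}(\cN).
\]
Otherwise $C_{\rm det}(\cN)=Q_{\rm det}(\cN)=0$.
\end{corollary}

\begin{pf}
Let $C_{\rm det}(\cN)>0$. Take $r>0$ below the random coding capacity in question,
$\eta>0$, and $\kappa$ from Proposition~\ref{prop:main}. There is a deterministic
classical code $(\rho_m,D_m)$ of some length $\ell_0$, size $M_0\ge\kappa$ and
error at most $\eta$. Alice draws $m$ uniformly from its first
$\kappa\lfloor M_0/\kappa\rfloor\ge M_0/2$ messages, on which the average error is
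at most $2\eta$. She sends $\rho_m$, followed by her data in the random code with
the uniform key $m\bmod\kappa$. Bob decodes the prefix and uses the key he finds.
This is a deterministic code.

Let $S_m$ be the success operator of the second part under the correct key. The
success operator of the whole code is at least $D_m\ox S_m$, and
\[
  \one-D_m\ox S_m\le(\one-D_m)\ox\one+\one\ox(\one-S_m).
\]
Each term on the right sees only a marginal of Jamie's state, which does not
depend on $m$. So the error is at most $3\eta$, while the rate is at least
$\ell r/(\ell+\ell_0)\to r$. As $r$ and $\eta$ were arbitrary, the first claim
follows.

A quantum code $(\cE,\cD)$ yields the classical code $\rho_m=\cE(\proj m)$,
$D_m=\cD^*(\proj m)$, whose error is no larger because $\Phi_M\le\sum_m\proj{mm}$.
Hence $Q_{\rm det}(\cN)\le C_{\rm det}(\cN)$, which gives the second claim.
\end{pf}

The same prefix shows that a key does not help the compound channel, as promised.

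\begin{pf}[Proof of the converse in Corollary~\ref{cor:rand}]
Let $r>0$ be below the random coding capacity, classical or quantum. The argument
just given, with Jamie restricted to tensor powers, produces deterministic
compound codes of rate tending to $r$, provided that a fixed number of bits can
be sent over the compound channel with arbitrarily small error. It suffices to
send one bit.

By the last paragraph of the previous proof, $C_{\rm rand}(\cN)>0$ in either case.
The proof of Proposition~\ref{prop:main} then gives a random classical code with a
finite uniform key in which each of two fixed messages, $0$ and $1$, has error at
most $1/3$. Alice sends her bit $t$ times with each key value, in a fixed public
order, and Bob takes a majority vote. Against a tensor power, his $t\kappa$
decisions are independent, and the expected fraction of wrong ones is at most
$1/3$. By Chebyshev's inequality the vote fails with probability at most
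$9/(t\kappa)$, for every $\sigma$.
\end{pf}

\noindent\textbf{Remark.}
If a random code has error $\eta$ and a key uniform on $\kappa$ values, each of its
members has error at most $\kappa\eta$. So the condition $g(\ell)\to\infty$ in
Corollary~\ref{cor:rand} cannot be replaced by boundedness when the deterministic
capacity is smaller than the random coding one.

\section{Discussion and open points}
Corollaries~\ref{cor:rand} and \ref{cor:dich} contain all three parts of the
theorem of \cite{BDNW}, for classical and for quantum information. The saving
comes from the order of limits. In \cite{BDNW} the compound code grows with the
block, so it must be compared with tensor powers on all of $J^\ell$, and the key
must afterwards be thinned out against all states on $J^\ell$. Here the compound
code is fixed first, and the analysis sees Jamie's state only through marginals on
$k$ systems.

The dimension of $J$ never enters, since Lemma~\ref{lem:sample} looks at these
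marginals through the finite dimensional system $A'B$. Infinite dimensional
jammers were raised as an open problem in \cite{BDNW}. The random coding theorem
is asserted there to extend, without proof, and the reduction of the key is left
to depend on an approximation property \cite[Question~9]{BDNW}. Our argument
bypasses that question and does not answer it. Infinite dimensional jammers are
also treated in \cite{CYB}, for entanglement-assisted codes and for random codes
over channels with a classical sender input.

That a key of fixed size suffices at a fixed error was shown for classical jammers
by Boche and N\"otzel \cite{BN}. For $|J|<\infty$ it can also be extracted from
the tail bound in \cite{BDNW}, by inserting an exponentially small error and
omitting Pinsker's inequality. In the present proof it is built into the code.

The method has a quantitative price. The intermediate propositions of \cite{BDNW}
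convert a given code at its own block length, with explicit bounds, and with a long
key they preserve exponential decay of the error. We do not reprove them, and our
frame length $N$ may be very large. It would be interesting to know the best
trade-off between key size and error when $J$ is infinite dimensional. We also say
nothing on when $C_{\rm det}(\cN)$ vanishes.

\end{document}
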